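# The optimal rate of aggregation of orthogonal series estimators in circular deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a circular density from $n$ noisy observations and $m$ observations of the noise. We ask by how much the quadratic risk must exceed that of the best orthogonal series estimator built with the true error density. For Sobolev smoothness $p>1/2$ and error densities with Fourier coefficients of exact order $j^{-a}$, $a>1$, we determine the minimax order of this excess for all $m$ and all large $n$. For $m\ge n$ it is $n^{-(p+1)/(p+a+1)}$. For $p<a$ there is a range of $m$ in which it is a product of powers of both sample sizes. The optimal order is attained, without knowledge of $p$ or $a$, by averaging a model selection estimator over its penalty constant. For $m\ge n$ every selection rule misses it by a power of $n$. So do the Bayesian weights of Johannes and Loizeau, at every deterministic temperature and with any penalties computed from the noise sample.

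*Keywords:* Circular deconvolution, Aggregation, Oracle inequality, Lower bound, Exponential weights

## 1 Introduction

Let $Y=X+\varepsilon \bmod 1$, where $X$ and $\varepsilon$ are independent with densities $f$ and $\varphi$ on $[0,1)$. Write $e_j(x)=\exp(2\pi\iota jx)$ and $f_j=\int f\bar e_j$, and let $\|\cdot\|$ be the $L^2$-norm. The density $g=f\circledast\varphi$ of $Y$ has coefficients $g_j=f_j\varphi_j$. We observe independent iid samples $Y_1,\dots,Y_n\sim g$ and $\varepsilon_1,\dots,\varepsilon_m\sim\varphi$, with empirical Fourier coefficients $\hat g_j$ and $\hat\varphi_j$. The orthogonal series estimators (OSE's) of $f$ are
$$\hat f^{(k)}=1+\sum_{1\le|j|\le k}y_je_j,\qquad y_j=\hat\varphi_j^+\hat g_j,\qquad \hat\varphi_j^+=\hat\varphi_j^{-1}\mathbf 1\{|\hat\varphi_j|^2\ge 1/m\}.\tag{1.1}$$
The value $m=\infty$ stands for a known error density. In that case $\hat\varphi_j=\varphi_j$, and estimators and penalties may depend on $\varphi$.

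Johannes and Schwarz (2013) found the minimax rates in this model and studied a data-driven choice of $k$. Johannes and Loizeau (2021) consider weighted sums $\sum_kw_k\hat f^{(k)}$, with either model selection weights or the Bayesian weights
$$w_k\propto\exp\big(\eta n\{\|\hat f^{(k)}\|^2-\mathrm{pen}_k\}\big),\qquad 0\le k\le n.\tag{1.2}$$
Their penalties are computed from the noise sample, and they omit $k=0$, which we cover by allowing $\mathrm{pen}_0=\infty$. They prove oracle and minimax bounds up to multiplicative constants and, in some cases, logarithmic factors. The bounds are the same for both kinds of weights and all $\eta\in\mathbb N$, and the authors point out that their theory gives no guidance on $\eta$.

We ask how far such oracle inequalities can be improved, and whether aggregation helps. The benchmark is their oracle risk
$$R^\circ(f,\varphi)=\min_{k\ge0}\ 2\Big\{\sum_{j=1}^k\frac{1-|g_j|^2}{n|\varphi_j|^2}+\sum_{j>k}|f_j|^2\Big\},$$
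which is the risk of the best OSE when $\varphi$ is known. We call $\mathbb E\|\hat f-f\|^2-R^\circ(f,\varphi)$ the *regret* of $\hat f$. Its minimax value over given classes is the smallest uniform remainder in an oracle inequality with leading constant one. It is thus an optimal rate of aggregation in the spirit of Tsybakov (2003).

For smoothness $p>1/2$ and ill-posedness $a>1$ we determine the order of this value in both sample sizes. We also prove lower bounds for all selection rules and for the weights (1.2). For example, let $p=1$, $a=2$ and $m\ge n$, so that the minimax risk has order $n^{-2/7}$. The maximal regret is then

- at least of order $n^{-5/14}$ for every selection rule, and for (1.2) with $\eta\ge1$;
- at least of order $n^{-3/7}$ for (1.2) with any deterministic $\eta>0$;
- of order $n^{-1/2}$ for the best estimator, which can be taken to be an explicit weighted sum of OSE's.

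The closest earlier results concern ordered smoothers in the direct Gaussian model with variance $\sigma^2$. There, selection has regret $O(\sigma\sqrt{R^\circ}+\sigma^2)$ (Kneip, 1994). Exponential weights reduce this to $\sigma^2$ times a logarithm (Leung and Barron, 2006; Chernousova et al., 2013), and $Q$-aggregation to $O(\sigma^2)$ (Bellec and Yang, 2020). General affine estimators are treated by Dalalyan and Salmon (2012) and Peng (2026). For Gaussian inverse problems, oracle inequalities with leading constant close to one are due to Cavalier et al. (2002), Cavalier and Golubev (2006) and Golubev (2010), and to Cavalier and Hengartner (2005) when the operator is noisy. To our knowledge the optimal remainder against the best OSE over a Sobolev ellipsoid has not been determined for an ill-posed problem, even with a known operator. The natural analogue of the bound of Bellec and Yang is the variance of one coefficient at the minimax dimension. The true order is smaller by a power of $n$.

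Selection and low-temperature exponential weights are known to be suboptimal for specially constructed dictionaries of fixed functions (Juditsky et al., 2008; Lecué and Mendelson, 2013). Here the dictionary is the given family (1.1), and it depends on the same data as the weights.

The form of our optimal weights is not new. They are the stacking weights of Chen, Klusowski and Tan (2023), with dimensions replaced by estimated variances. Those authors show that stacking dominates penalised selection in nested Gaussian regression when the dimensions are suitably separated. The weights are also related to monotone modulation (Beran and Dümbgen, 1998) and to the penalised Stein rule (Cavalier and Tsybakov, 2001). Our contribution is the regret bound and the lower bounds.

Section 2 treats a known error density and introduces the weights. Section 3 contains the results for an unknown error density. The proofs are in the Appendix.

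## 2 Optimal aggregation: known error density

**Notations.** We consider the classes of densities
$$\mathcal F=\Big\{f:\sum_{j\ge1}j^{2p}|f_j|^2\le Q\Big\},\qquad \mathcal E_d=\big\{\varphi:\ d^{-1}\le j^{2a}|\varphi_j|^2\le d\ \ \forall j\ge1\big\}.$$
The following condition is in force throughout.

**Assumption A.** *We have $p>1/2$, $a>1$ and $Q>0$, and $\mathcal E_{d'}$ is non-empty for some $d'<d$.*

The positive constants $c,C,n_0$ depend only on $p,a,Q,d$ and may change from line to line. We write $\asymp$ for equality up to such constants. Put
$$\Lambda_j=|\varphi_j|^{-2},\qquad\sigma_j^2=\Lambda_j/n,\qquad V_k=\sum_{j=1}^k\sigma_j^2,\qquad K=n^{1/(2p+2a+1)},\qquad\rho=K^{-2p}.$$
For known $\varphi$, $K$ is the minimax dimension and $\rho$ the minimax rate.

**Lower bound.** The first result applies to all estimators, whether or not they are built from OSE's.

**Proposition 2.1.** *Let $m=\infty$ and $n\ge n_0$. For every $\varphi\in\mathcal E_d$ and every estimator $\hat f$,*
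$$\sup_{f\in\mathcal F}\{\mathbb E\|\hat f-f\|^2-R^\circ(f,\varphi)\}\ge c\,n^{-(p+1)/(p+a+1)}.$$

**Aggregation.** We define the weights for all $m\le\infty$ at once. Let
$$\hat\Lambda_j=|\hat\varphi_j|^{-2}\wedge m,\qquad\hat\sigma_j^2=\hat\Lambda_j/n,\qquad\hat V_k=\sum_{j=1}^k\hat\sigma_j^2,\qquad S_k=\sum_{j=1}^k|y_j|^2.$$
For $t\in[0,1]$ let $\hat k_t$ be the smallest maximiser of $tS_k-\frac32\hat V_k$ over $0\le k\le n$. For $t>0$ this is the dimension selected by the penalised contrast $-\|\hat f^{(k)}\|^2+(3/t)\hat V_k$. We average over the penalty constant:
$$f^{\rm av}=\int_0^1\hat f^{(\hat k_t)}\,dt.\tag{2.1}$$
This is a convex combination of OSE's. For $1\le j\le n$ its $j$-th coefficient is $h_jy_j$, where
$$h_j=\mathrm{Leb}\{t\in[0,1]:\hat k_t\ge j\}=\Big(1-\frac32\min_{j\le l\le n}\max_{0\le i<j}\frac{\hat V_l-\hat V_i}{S_l-S_i}\Big)_+ .$$
The next lemma is deterministic. It computes exactly how much $f^{\rm av}$ gains over each OSE in terms of Mallows' criterion.

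**Lemma 2.2.** *The map $t\mapsto\hat k_t$ is non-decreasing. For $0\le k\le n$ let*
$$G_k(t)=\max_{0\le l\le n}\big\{t(S_l-S_k)-\tfrac32(\hat V_l-\hat V_k)\big\}\ge0 .$$
*Then*
$$\sum_{j=1}^n\{(h_j^2-2h_j)|y_j|^2+2h_j\hat\sigma_j^2\}=-S_k+2\hat V_k-\frac23G_k(1)-\frac23\int_0^1G_k,\tag{2.2}$$
$$\sum_{j>k}h_j|y_j|^2\le G_k(1),\qquad\sum_{j\le k}(1-h_j)^2|y_j|^2\le2\int_0^1G_k.\tag{2.3}$$

A *selection rule* is an estimator $\hat f^{(\hat k)}$, where $\hat k$ is an arbitrary statistic. By *Bayesian weights* we mean (1.2) with a deterministic $\eta>0$ and with penalties that are arbitrary functions of the noise sample. Both may depend on $n$, $m$ and the classes.

**Proposition 2.3.** *Let $m=\infty$, $n\ge n_0$ and $\varphi\in\mathcal E_d$. The maximal regret over $\mathcal F$ is*

1. *at most $Cn^{-(p+1)/(p+a+1)}$ for $f^{\rm av}$;*
2. *at least $c\rho K^{-1/2}$ for every selection rule, and for all Bayesian weights with $\eta\ge1$;*
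3. *at least $c\rho K^{-1}$ for all Bayesian weights.*

**Remark 2.4.** The exponent in (1) has a simple explanation. Not knowing the oracle dimension $k$ costs about $\sigma_k^2\asymp k^{2a}/n$. On the other hand, the coefficients with $k/2<j\le k$ have energy $O(k^{-2p})$, so shrinking them gains at least a multiple of $V_k^2k^{2p}$. The gain covers the cost once $k$ exceeds a multiple of $n^{1/(2p+2a+2)}$. The worst case therefore occurs at that dimension, well below $K$.

## 3 Optimal aggregation: unknown error density

For an estimator based on both samples we write
$$\mathrm{Reg}(\hat f)=\sup_{f\in\mathcal F}\ \sup_{\varphi\in\mathcal E_d}\{\mathbb E\|\hat f-f\|^2-R^\circ(f,\varphi)\}.$$
The benchmark still uses the true error density.

**Minimax optimality.** Define
$$J=1\vee\min\big\{m^{1/(2a)},\,(n^2/m)^{1/(4p+2a+2)}\big\},\qquad\mu=\frac{J^{2(a-p)_+}}{m},\qquad\nu=\frac{K^{2a}}m,$$
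with $\mu=\nu=0$ if $m=\infty$.

**Theorem 3.1.** *Under Assumption A, for all $n\ge n_0$ and $1\le m\le\infty$,*
$$c\big(n^{-\frac{p+1}{p+a+1}}+\mu\big)\le\inf_{\hat f}\mathrm{Reg}(\hat f)\le\mathrm{Reg}(f^{\rm av})\le C\big(n^{-\frac{p+1}{p+a+1}}+\mu\big),$$
*where the infimum is over all estimators.*

The estimator $f^{\rm av}$ uses none of $p,a,Q,d$ and needs no sample splitting.

**Model selection and Bayesian weights.** The next theorem limits what can be achieved by changing the penalties or the temperature.

**Theorem 3.2.** *Let Assumption A hold and let $n\ge n_0$.*

1. *For $1\le m\le\infty$, every selection rule and every weighted sum with Bayesian weights and $\eta\ge1$ satisfies*
$$\mathrm{Reg}\ge c\rho\big(K^{-1/2}+\sqrt{1\wedge\nu}\big).$$
2. *For $n\le m\le\infty$, every weighted sum with Bayesian weights satisfies $\mathrm{Reg}\ge c\rho K^{-1}$, whatever the value of $\eta>0$.*

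We do not claim that these two bounds are attained. They suffice to separate both procedures from $f^{\rm av}$ by a power of $n$ when $m\ge n$, because
$$\frac{2p+1/2}{2p+2a+1}<\frac{2p+1}{2p+2a+1}<\frac{p+1}{p+a+1}.$$

**Illustration 3.3.** Theorem 3.1 gives the following orders.

| Case | Noise sample size | Minimax regret |
|---|---|---|
| $p<a$ | $m\le n^{\frac{2a}{2p+2a+1}}$ | $m^{-p/a}$ |
| $p<a$ | $n^{\frac{2a}{2p+2a+1}}\le m\le n^{\frac{a+1}{p+a+1}}$ | $n^{\frac{2(a-p)}{2p+a+1}}\,m^{-\frac{p+2a+1}{2p+a+1}}$ |
| $p<a$ | $m\ge n^{\frac{a+1}{p+a+1}}$ | $n^{-\frac{p+1}{p+a+1}}$ |
| $p\ge a$ | all $m$ | $n^{-\frac{p+1}{p+a+1}}+m^{-1}$ |

In the second row the regret increases with $n$, since the benchmark improves. In the interior of that range the regret is of smaller order than the term $m^{-p/a}$ in the minimax risk, because shrinkage pays for part of the error in $\hat\varphi$.

For $p=1$ and $a=2$, the decay of a wrapped Laplace density, the first three rows read $m^{-1/2}$, $n^{2/5}m^{-6/5}$ and $n^{-1/2}$. The transitions are at $m=n^{4/7}$ and $m=n^{3/4}$.

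**Remark 3.4.** Since $R^\circ\le C\rho$ on the classes, the maximal risk of $f^{\rm av}$ is $O(\rho+m^{-(1\wedge p/a)})$. Under Assumption A it therefore avoids the factor $(\log m)^{p/a}$ in the bound of Johannes and Loizeau (2021) for $p\le a$.

## Appendix

### A Preliminaries

Sums run over positive indices, and $\|\cdot\|_q$, $q<\infty$, is the norm of $L^q(\mathbb P)$. Constants may also depend on $q$. Since $a>1$, we have $\|g\|_\infty\le\|\varphi\|_\infty\le C$.

We may assume that estimators are real and integrate to one. We work with
$$\ell=\tfrac12\|\hat f-f\|^2=\sum_j|\hat f_j-f_j|^2,\qquad R^*=\min_{k\ge0}\Big\{V_k+\sum_{j>k}|f_j|^2\Big\}.$$
As $2R^*-2Q/n\le R^\circ\le2R^*$, it suffices to bound $\mathbb E\ell-R^*$.

From $m^{1/(2a)}=K\nu^{-1/(2a)}$ and $n^2/m=K^{4p+2a+2}\nu$ we obtain
$$\mu\ge\rho(1\wedge\nu)^2,\qquad\text{and}\qquad\mu\asymp m^{-(1\wedge p/a)}\ \text{ if }\nu\ge c.\tag{A.1}$$

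**Lemma A.1.** *Let $\xi_j=\sqrt n(\hat g_j-g_j)$. For $q\ge2$ and $x\in\mathbb C^n$ with Euclidean norm $|x|$,*
$$\Big\|\sum_{j\le n}x_j\xi_j\Big\|_q+\Big\|\sum_{j\le n}x_j(|\xi_j|^2-1)\Big\|_q\le C|x|.$$

*Proof.* The variable $\sum_jx_j\bar e_j(Y)$ has variance at most $\|g\|_\infty|x|^2$ and modulus at most $\sqrt n|x|$. Rosenthal's inequality gives the first bound.

For the second, write $\sum_jx_j|\xi_j|^2=n^{-1}\sum_{i,i'}H(Y_i,Y_{i'})$ with
$$H(u,v)=\sum_jx_j(\bar e_j(u)-g_j)(e_j(v)-\bar g_j).$$
On the diagonal, $|H(u,u)-\sum_jx_j|\le3\sum_j|x_jg_j|\le C|x|$.

By the decoupling inequality of de la Peña (1992), the $L^q$-norm of the off-diagonal sum is at most a constant times that of the same sum with $Y_{i'}$ replaced by an independent copy $Y'_{i'}$. The decoupled sum equals
$$\sum_jx_j\xi_j\bar\xi_j'-n^{-1}\sum_iH(Y_i,Y_i').$$
The first term has norm at most $C\|(\sum_j|x_j\xi_j'|^2)^{1/2}\|_q\le C|x|$, by the linear bound and Minkowski's inequality. The second is a mean of independent centred variables bounded by $4\sqrt n|x|$, so Hoeffding's inequality bounds its norm by $C|x|$. ∎

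Next put
$$r_j=\varphi_j\hat\varphi_j^+,\qquad z_j=\hat\varphi_j/\varphi_j-1,\qquad\nu_j=1\wedge(\Lambda_j/m),\qquad b_j=\hat\sigma_j^2-|r_j|^2\sigma_j^2,$$
and $\kappa_j=1+\sqrt m|\hat\varphi_j-\varphi_j|$, with $\kappa_j=1$ if $m=\infty$. Hoeffding's inequality gives $\|\kappa_j\|_q\le C$.

**Lemma A.2.** *For all $j\ge1$:*

1. $|r_j|\le\kappa_j$ *and* $|r_j-1|\le\sqrt{\nu_j}\,\kappa_j^2$;
2. $\big||r_j|^2-1+2\operatorname{Re}z_j\big|\le5\kappa_j^4\Lambda_j/m$ *and* $\mathbb E|r_j|^2\le1+C\nu_j$;
3. $\kappa_j^{-2}\le\hat\Lambda_j/(\Lambda_j\wedge m)\le\kappa_j^2$;
4. $0\le b_j\le\sigma_j^2\nu_j\kappa_j^4$ *and* $\hat\sigma_j^2\le2\sigma_j^2(1+\nu_j\kappa_j^4)$.

*Proof.* Let $m<\infty$ and $x=\sqrt{\Lambda_j/m}$, so that $|z_j|\le x\kappa_j$. If $|\hat\varphi_j|^2\ge1/m$, then $b_j=0$, $|r_j-1|\le\kappa_j-1$ and $r_j-1=-r_jz_j$. Otherwise $r_j=0$, $x\kappa_j\ge1$ and $b_j=\sigma_j^2/x^2$.

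In both cases we obtain (1), (4) and $|r_j-1+z_j|\le2x^2\kappa_j^3$. The last bound and (1) give the first part of (2). Its second part follows from $\mathbb Ez_j=0$ if $x\le1$, and from (1) if $x>1$.

For (3), note that $1\vee\sqrt m|\hat\varphi_j|$ and $1\vee\sqrt m|\varphi_j|$ are both at least one and differ by at most $\kappa_j-1$. ∎

Let $\mathbb E'$ and $\|\cdot\|_q'$ denote expectation and norm given the noise sample. Define
$$\alpha_j=|r_j|^2(|f_j|^2+\sigma_j^2),\qquad\zeta_j=\operatorname{Re}\{\bar y_j(y_j-r_jf_j)\}-|r_j|^2\sigma_j^2.$$
Let $A_l$ and $Z_l$ be the partial sums of $\alpha_j$ and $\zeta_j$. Put $W_l=S_l-A_l$ and $\hat\sigma_{(l)}=\max_{j\le l}\hat\sigma_j$.

**Lemma A.3.** *Let $1\le l\le n$, $\lambda>0$ and $q\ge1$. Let $k\in\{0,\dots,l\}$ and $v_j\ge0$ depend only on the noise sample. Then*
$$\Big\|\max_{i\le l}\Big|\sum_{j\le i}v_j\zeta_j\Big|\Big\|_q'\le C\hat\sigma_{(l)}\Big(\sum_{j\le l}v_j^2\alpha_j\Big)^{1/2}.$$
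*Moreover, the non-negative variable*
$$\Xi(k,l,\lambda)=\max_{0\le i\le l}\{|Z_i-Z_k|+|W_i-W_k|-\lambda|A_i-A_k|\}$$
*satisfies $\|\Xi(k,l,\lambda)\|_q'\le C\hat\sigma_{(l)}^2/\lambda$.*

*Proof.* Both $\zeta_j$ and $|y_j|^2-\alpha_j$ are fixed linear combinations of
$$\operatorname{Re}\{\overline{r_jf_j}\,\hat\varphi_j^+\xi_j/\sqrt n\}\qquad\text{and}\qquad|r_j|^2\sigma_j^2(|\xi_j|^2-1).$$
By Lemma A.1, their $v$-weighted sums over an interval $I\subset[1,l]$ have conditional norm at most $C\hat\sigma_{(l)}(\sum_Iv_j^2\alpha_j)^{1/2}$.

We use Theorem 1 of Móricz (1976). It states that if $q>2$, $u_j\ge0$ and $\mathbb E|\sum_Ix_j|^q\le(\sum_Iu_j)^{q/2}$ for all intervals $I$, then the maximal partial sum has $q$-th moment at most $C_q(\sum_ju_j)^{q/2}$. This proves the first claim.

Let $\Theta(x)$ be the maximum of $|Z_i-Z_k|+|W_i-W_k|$ over $i\le l$ with $|A_i-A_k|\le x$. The same theorem, applied on both sides of $k$, gives $\|\Theta(x)\|_q'\le C\hat\sigma_{(l)}\sqrt x$ for every $q$. With $x_i=2^i\hat\sigma_{(l)}^2/\lambda^2$,
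$$\Xi\le\Theta(x_0)+\sum_{i\ge1}(\Theta(x_i)-\lambda x_{i-1})_+\le\Theta(x_0)+\sum_{i\ge1}\frac{\Theta(x_i)^3}{(\lambda x_{i-1})^2}.$$
The $i$-th term has conditional norm at most $C2^{-i/2}\hat\sigma_{(l)}^2/\lambda$. ∎

For the lower bounds, let $\Pi_{k,s}$ be the following prior on $g$. The real and imaginary parts of $g_1,\dots,g_k$ are independent with density $b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$, where $b^2=s/n$. The higher coefficients vanish. We write $\mathrm{mmse}$ for the Bayes risk under squared error.

**Lemma A.4.** *There is $c_1>0$ such that the following holds whenever $s\ge8$ and $sk^{2p+2a+1}\le c_1n$.*

1. *For each $\varphi\in\mathcal E_d$, every $g$ in the support of $\Pi_{k,s}$ equals $f\circledast\varphi$ for some $f\in\mathcal F$, and $|g-1|\le1/2$.*
2. *For $j\le k$ we have $\mathbb E|g_j|^2\ge s/(4n)$ and*
$$n^{-1}(1-C/s-Ck^2s/n)\le\mathrm{mmse}(g_j)\le n^{-1}.$$

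*If an independent coefficient $g_{k+1}$ with $|g_{k+1}|\le3/\sqrt n$ is added, the same holds with an additional term $-C/\sqrt n$ in the bracket.*

*Proof.* We have $\sum_jj^{2p}|f_j|^2\le Cc_1$. Since $p>1/2$, also $\sum_j|g_j|\le\sum_j|f_j|\le C\sqrt{c_1}$. This gives (1) for small $c_1$.

Each real coordinate has prior variance $b^2(1/3-2/\pi^2)\ge b^2/8$ and prior Fisher information $\pi^2n/s$. The law of $u=g-1$ is symmetric, so pointwise on the circle
$$\mathbb E(1/g)=\mathbb E\,(1-u^2)^{-1}\le1+Ck^2s/n.$$
The prior mean of the sample's Fisher information for one real coordinate is thus at most $2n(1+Ck^2s/n)$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for that coordinate is at least the reciprocal of the sum of the two informations. This gives the lower bound, and the estimator $\hat g_j$ gives the upper bound. The additional coefficient changes $1/g$ by at most $C/\sqrt n$. ∎

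Finally, suppose a parameter takes two values at distance $\Delta$ with probabilities $1-\pi_0$ and $\pi_0$, and that the corresponding laws of the data are $P_0$ and $P_1$. By Jensen's inequality,
$$\mathrm{mmse}=\Delta^2\pi_0(1-\pi_0)\,\mathbb E_1\Big(1-\pi_0+\pi_0\frac{dP_1}{dP_0}\Big)^{-1}\ge\frac{\Delta^2\pi_0(1-\pi_0)}{1+\pi_0\chi^2(P_1,P_0)}.\tag{A.2}$$

### B Proofs of Section 2

**Proof of Proposition 2.1.** Let $M\ge8$ be a large constant. Take $k=\lfloor(c_1n/M)^{1/(2p+2a+2)}\rfloor$ and $s=Mk$. Add to $\Pi_{k,s}$ an independent coefficient $g_{k+1}$, equal to $3/\sqrt n$ with probability $\pi_0=e^{-36}$ and to $0$ otherwise. This unbalanced prior plays the role of the constrained risk inequality of Brown and Low (1996).

Given the other coefficients, the two laws of one observation have $\chi^2$-divergence at most $36/n$. By (A.2), $\mathrm{mmse}(f_{k+1})\ge3\pi_0\sigma_{k+1}^2$. On the other hand, the prior mean of $R^*$ is at most $V_k+\pi_0\sigma_{k+1}^2$.

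By Lemma A.4 and $V_k\le Ck\sigma_{k+1}^2$, the prior mean of $\mathbb E\ell-R^*$ is at least
$$\sigma_{k+1}^2\big\{2\pi_0-C/M-CMk^4/n-Ck/\sqrt n\big\}.$$
Since $k^4=o(n)$, the bracket exceeds $\pi_0$ if first $M$ and then $n$ are large. Finally, $\sigma_{k+1}^2\asymp n^{-(p+1)/(p+a+1)}$. ∎

**Proof of Lemma 2.2.** If $l<\hat k_t$, then $t(S_{\hat k_t}-S_l)>\frac32(\hat V_{\hat k_t}-\hat V_l)$. This inequality persists when the factor $t$ is increased, which proves monotonicity. Hence $\{t:\hat k_t\ge j\}$ is an interval with endpoints $1-h_j$ and $1$. The left-hand side of (2.2) therefore equals
$$\int_0^1(-2tS_{\hat k_t}+2\hat V_{\hat k_t})\,dt.$$
The function $G_0$ is convex with $G_0(0)=0$. Almost everywhere, $G_0'(t)=S_{\hat k_t}$ and $\frac32\hat V_{\hat k_t}=tG_0'(t)-G_0(t)$. Integration by parts turns the integral into $-\frac23G_0(1)-\frac23\int_0^1G_0$. Substituting $G_0(t)=G_k(t)+tS_k-\frac32\hat V_k$ gives (2.2).

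The two sums in (2.3) equal $\int_0^1(G_k')_+$ and $\int_0^12t(G_k'(t))_-\,dt$. As $G_k$ is convex and non-negative, $\int_0^1(G_k')_+\le G_k(1)$ and $\int_t^1(G_k')_-\le G_k(t)$. Integrating the last inequality over $t$ completes the proof. ∎

Proposition 2.3 is the case $m=\infty$ of the proofs in C.2 and C.3. In that case the arguments of C.3 use a single, arbitrary $\varphi\in\mathcal E_d$.

### C Proofs of Section 3

#### C.1 Proof of the lower bound in Theorem 3.1

The first term follows from the proof of Proposition 2.1, since for fixed $\varphi$ the noise sample carries no information on $f$. If $m>c_2n$ for a constant $c_2$, then $\mu\le Cn^{-1+(a-p)_+/(2p+a+1)}$, which is dominated by the first term. We may therefore assume $m\le c_2n$ with $c_2$ small.

Mixing an element of $\mathcal E_{d'}$ with the uniform density gives a density $\varphi^0\ge c_0>0$ in $\mathcal E_{d''}$, for some $d''<d$. For $k^{2a}\le m$ and independent uniform signs $\omega_j$, set
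$$\varphi_j=\varphi_j^0\Big(1+\gamma\omega_j\sqrt{\Lambda_j^0/m}\Big),\qquad1\le j\le k,\tag{C.1}$$
and leave the higher coefficients unchanged. The perturbation has supremum norm at most $2\gamma k/\sqrt m\le2\gamma$. For a small constant $\gamma$, all these functions belong to $\mathcal E_d$ and are at least $c_0/2$. Changing one sign then gives a $\chi^2$-divergence of at most $1/m$ per observation. By (A.2), $\mathrm{mmse}(1/\varphi_j)\ge cj^{4a}/m$.

Draw $g$ from $\Pi_{k,s}$ independently of $\varphi$, with $s=c_1nk^{-(2p+2a+1)}$. The idea of varying $\varphi$ without changing $g$ goes back to Neumann (1997). The posterior of $(g,\varphi)$ is a product measure, so
$$\mathrm{mmse}(f_j)=\mathrm{mmse}(g_j)\,\mathbb E\Lambda_j+\big(\mathbb E|g_j|^2-\mathrm{mmse}(g_j)\big)\,\mathrm{mmse}(1/\varphi_j).$$
Suppose $s\ge8$. Since $R^*\le V_k$, Lemma A.4 shows that the prior mean of $\mathbb E\ell-R^*$ is at least
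$$\frac{k^{2a+1}}n\Big\{c\,\frac{sk^{2a}}m-\frac Cs-C\,\frac{sk^2}n\Big\}.$$
For small $c_2$, the third term is at most a quarter of the first. The same holds for the second term if
$$\frac{s^2k^{2a}}m=\frac{c_1^2n^2}{mk^{4p+2a+2}}$$
exceeds a large constant. Because $k^{2a}\le m$, this condition also implies $s\ge8$.

For large $n$ the condition is met by $k=1$, and by $k=1\vee\lfloor c_3J\rfloor$ with $c_3$ small. The resulting bound is $ck^{2a-2p}/m$. It is at least $c\mu$ for the first choice if $p\ge a$, and for the second if $p<a$. ∎

#### C.2 Proof of the upper bound in Theorem 3.1

Fix $f\in\mathcal F$ and $\varphi\in\mathcal E_d$. Let $k$ attain the minimum in $R^*$, and put
$$G=G_k,\qquad F=\sum_{k/2<j\le k}|f_j|^2,\qquad M=\sum_{j\le k}\nu_j|f_j|^2.$$
If $k\ge1$, comparison with the dimension $\lfloor k/2\rfloor$ gives
$$ck^{2a+1}/n\le F\le Ck^{-2p}.\tag{C.2}$$
Hence $k\le CK$, and $2k+2\le n$ for large $n$. By (C.2) and Lemma A.2(4), bounding a maximum of the $\nu_j\kappa_j^4$ by their sum,
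$$\sum_{j\le k}\nu_j\sigma_j^2\le CM,\qquad\mathbb E\hat\sigma_{(2k+2)}^2\le C(\sigma_{k+1}^2+M).\tag{C.3}$$

*Step 1: decomposition.* Let $\ell$ and $\ell_k$ be the losses of $f^{\rm av}$ and $\hat f^{(k)}$. Lemma A.2 and (C.3) give
$$\mathbb E\ell_k\le\sum_{j\le k}\big(\sigma_j^2\,\mathbb E|r_j|^2+|f_j|^2\,\mathbb E|r_j-1|^2\big)+\sum_{j>k}|f_j|^2\le R^*+CM.$$
Put $\beta_j=\operatorname{Re}\{\bar y_j(r_j-1)f_j\}-b_j$ and $u_j=1-h_j$. Then $\operatorname{Re}(\bar y_jf_j)=|y_j|^2-\hat\sigma_j^2-\zeta_j-\beta_j$, and (2.2) yields
$$\ell-\ell_k=-\frac23G(1)-\frac23\int_0^1G+2\sum_{k<j\le n}h_j(\zeta_j+\beta_j)-2\sum_{j\le k}u_j(\zeta_j+\beta_j).\tag{C.4}$$

*Step 2: frequencies above $k$.* Let $\Delta$ denote increments from $k$ to $l\ge k$, and put
$$D_l=8\sum_{j\le l}|f_j|^2|r_j-1|^2\mathbf 1\{|r_j-1|>1/32\}.$$
We have $\beta_j\le|y_j|^2/32+8|r_j-1|^2|f_j|^2$. The last term is at most $\alpha_j/64$ if $|r_j-1|\le1/32$. Also, $\Delta\hat V\le\Delta S$ at $l=\hat k_t>k$. For this $l$ it follows that
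$$\sum_{k<j\le l}(\zeta_j+\beta_j)\le\tfrac18\Delta S+\Gamma_1+\Gamma_2,$$
where
$$\Gamma_1=\max_{k\le l\le n}\Big\{|\Delta Z|+|\Delta W|-\frac{\Delta A}{64}-\frac{\Delta\hat V}{32}\Big\},\qquad\Gamma_2=\max_{k\le l\le n}\Big\{D_l-\frac{\Delta\hat V}{32}\Big\}.$$
Both maxima are non-negative. Integrating over $t$ and using (2.3), we get
$$2\sum_{k<j\le n}h_j(\zeta_j+\beta_j)\le\tfrac14G(1)+2\Gamma_1+2\Gamma_2.\tag{C.5}$$

To bound $\Gamma_1$, let $l_i=2^i(k+1)$, $\Xi_i=\Xi(k,l_i\wedge n,1/64)$ and $q=2a+2$. Splitting the range of $l$ at the $l_i$ and using $(x-v)_+\le x^{q+1}/v^q$ gives
$$\Gamma_1\le\Xi_1+C\sum_{i\ge1:\ l_i<n}\frac{\Xi_{i+1}^{q+1}}{(\hat V_{l_i}-\hat V_{l_{i-1}})^q}.$$
By Lemmas A.3 and A.2(3), the $i$-th summand has conditional mean at most
$$Cn^{-1}l_i^{2a-q}\max_{j\le l_{i+1}}\kappa_j^{4q+2}.$$
The maximum has mean at most $Cl_i$, so the sum has mean at most $C/n$. With (C.3) we obtain $\mathbb E\Gamma_1\le C(\sigma_{k+1}^2+M)$.

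Next we show $\mathbb E\Gamma_2\le C\mu$. By Lemma A.2(1), for every $q\ge1$,
$$\|D_n\|_q\le C\sum_j\nu_j|f_j|^2\le Cm^{-(1\wedge p/a)}.$$
Since $\Gamma_2\le D_n$, this suffices if $p\ge a$ or $\nu\ge1$.

Suppose $p<a$ and $\nu<1$. Take an integer $K'\ge k$ with $K'\asymp K$, and let $v=(\hat V_{2K'}-\hat V_{K'})/32$. Then
$$\Gamma_2\le D_{2K'}+D_n^{q+1}/v^q.$$
The indicator in $D_l$ gives $\mathbb ED_{2K'}\le C\sum_{j\le2K'}\nu_j^2|f_j|^2\le C\rho\nu^2$. By Lemma A.2(3) and Jensen's inequality, $1/v$ is at most $C/\rho$ times an average of the $\kappa_j^2$. Since $m^{-p/a}=\rho\nu^{p/a}$, the Cauchy–Schwarz inequality bounds the mean of $D_n^{q+1}/v^q$ by $C\rho\nu^{(q+1)p/a}$. Taking $q=2a/p$ and using (A.1) gives $\mathbb E\Gamma_2\le C\rho\nu^2\le C\mu$.

*Step 3: frequencies up to $k$.* Let $k\ge1$. By (2.3),
$$-2\sum_{j\le k}u_j\beta_j\le\frac14\int_0^1G+\sum_{j\le k}\big(8|r_j-1|^2|f_j|^2+2b_j\big).\tag{C.6}$$
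The last sum has mean at most $CM$.

To control $\sum_ju_j\zeta_j$ without a logarithmic loss, we compare the path $t\mapsto\hat k_t$ with a path that depends only on the noise sample. Over $0\le l\le k$, let $\tilde k_t$ be the smallest maximiser of $tS_l-\frac32\hat V_l$, and let $\bar k_t$ be that of $tA_l-\frac32\hat V_l$. Put
$$\bar u_j=\mathrm{Leb}\{t\in[0,2]:\bar k_t<j\},\qquad v_j=\bar u_j\wedge1,\qquad\bar\Gamma=\sum_{j\le k}v_j^2\alpha_j.$$
Let $\bar G(t)=\max_{l\le k}\{t(A_l-A_k)-\frac32(\hat V_l-\hat V_k)\}$. As $\mathbb E'|y_j|^2\le\alpha_j$, we have $\bar G\le\mathbb E'G$. Applying (2.3) to $(A_l)_{l\le k}$ therefore gives
$$\bar\Gamma\le2\,\mathbb E'\int_0^1G.\tag{C.7}$$

For $t<u_k$ we have $\hat k_t=\tilde k_t$, and for $t>u_k$ we have $\hat k_t\ge k$. Hence
$$-\sum_{j\le k}u_j\zeta_j=\int_0^{u_k}(Z_{\tilde k_t}-Z_k)\,dt\le\int_0^1|Z_{\tilde k_t}-Z_{\bar k_t}|\,dt+\Big|\sum_{j\le k}(v_j\wedge u_k)\zeta_j\Big|.\tag{C.8}$$
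The factors $1\wedge(u_k/v_j)$ are non-increasing in $j$. By Abel summation, the last term is at most $\max_{l\le k}|\sum_{j\le l}v_j\zeta_j|$. By Lemma A.3 its conditional mean is at most $\bar\Gamma/32+C\hat\sigma_{(k)}^2$.

For the integral, fix $t\in(0,1]$ and set $\lambda=\sqrt t/32$ and $k^\pm=\bar k_{t(1\pm\lambda)}$. Then $k^-\le\bar k_t\le k^+$. The optimality of $\tilde k_t$ and of $k^\pm$ gives
$$S_{\tilde k_t}-S_{k^\pm}\ge\frac3{2t}(\hat V_{\tilde k_t}-\hat V_{k^\pm})\ge(1\pm\lambda)(A_{\tilde k_t}-A_{k^\pm}).$$
Thus $\pm\lambda(A_{\tilde k_t}-A_{k^\pm})\le W_{\tilde k_t}-W_{k^\pm}$. By the definition of $\Xi$, the positive part of the left-hand side is at most $2\,\Xi(k^\pm,k,\lambda/2)$. Moreover,
$$|Z_{\tilde k_t}-Z_{\bar k_t}|\le\Xi(\bar k_t,k,\lambda)+\lambda|A_{\tilde k_t}-A_{\bar k_t}|.$$
Lemma A.3 now yields
$$\mathbb E'|Z_{\tilde k_t}-Z_{\bar k_t}|\le\lambda\sum_{k^-<j\le k^+}\alpha_j+C\hat\sigma_{(k)}^2/\lambda.$$
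An index $j$ occurs in this sum only if $|t-\bar u_j|\le t\lambda$, which forces $t\le2v_j$. The integral of $\lambda$ over such $t$ is at most $2(2v_j)^2/32^2=v_j^2/128$. Also, $1/\lambda$ is integrable on $(0,1]$. So the integral in (C.8) has conditional mean at most $\bar\Gamma/128+C\hat\sigma_{(k)}^2$. Together with (C.7) and (C.3),
$$-2\,\mathbb E\sum_{j\le k}u_j\zeta_j\le\frac16\,\mathbb E\int_0^1G+C(\sigma_{k+1}^2+M).\tag{C.9}$$

*Step 4: cost against gain.* Inserting (C.5), (C.6) and (C.9) into (C.4) gives
$$\mathbb E\ell-R^*\le C(\sigma_{k+1}^2+M+\mu)-\frac14\,\mathbb E\int_0^1G.\tag{C.10}$$
If $k=0$, this is at most $C(1/n+\mu)$. If $k^{2a}>m$, then $\nu\ge c$. In that case (A.1) gives $\sigma_{k+1}^2\le C\rho\le C\mu$ and $M\le Cm^{-(1\wedge p/a)}\le C\mu$.

It remains to treat $1\le k^{2a}\le m$. Take $l=\lfloor k/2\rfloor$ in the definition of $G$. By Lemma A.2 and (C.2),
$$\mathbb EG(t)\ge(ck^{2a+1}/n-CtF)_+,\qquad\text{so}\qquad\mathbb E\int_0^1G\ge c\,\frac{k^{4a+2p+2}}{n^2}.$$
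Half of the negative term in (C.10) absorbs $C\sigma_{k+1}^2$ unless $k^{2p+2a+2}\le Cn$. In the latter case $\sigma_{k+1}^2\le Cn^{-(p+1)/(p+a+1)}$.

Finally, $M\le Ck^{2(a-p)_+}/m$, which is at most $C\mu$ if $p\ge a$. If $p<a$, the other half of the negative term absorbs $CM$ unless $k^{4p+2a+2}\le Cn^2/m$. In the latter case $k\le CJ$, and again $M\le C\mu$. ∎

#### C.3 Proof of Theorem 3.2

We argue by contradiction. If an assertion fails, there are $n\to\infty$, noise sample sizes $m=m_n$ and procedures whose maximal regret is at most $o(1)$ times the claimed order. We pass to subsequences freely. By Theorem 3.1 and (A.1), we may assume $\nu\to0$.

*Step 1: a single frequency.* Let $\varphi\in\mathcal E_d$, and let $k\to\infty$ with $k\le c_4K$. Put $V=V_k$ and
$$\delta=k^{-1/2}+(k^{2a}/m)^{1/2}\to0.$$
Consider
$$g(y)=1+2\theta\cos(2\pi ky),\qquad\theta\ge0,\qquad|f_k|^2=\Lambda_k\theta^2\le16V.$$
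Then $\theta\le C\sqrt{k/n}$ and $R^*\le|f_k|^2\wedge V$. For small $c_4$ we have $f\in\mathcal F$ and $g\ge1/2$. Assumption A gives $k^4=o(n)$. The estimates in Steps 1 and 2 are uniform in $\theta$ and $\varphi$.

Let $N=\sum_{j\le k}|y_j-f_j|^2$ and $\tilde N=\sum_{j\le k}\sigma_j^2|\xi_j|^2$. We claim that
$$\|\tilde N-V\|_2\le CV/\sqrt k,\qquad\|N-\tilde N\|_2\le C\delta^2V.\tag{C.11}$$
The first bound follows from Lemma A.1. For the second, use
$$y_j-f_j=\frac{r_j\xi_j}{\varphi_j\sqrt n}+(r_j-1)f_j.$$
By Lemma A.2, $N-\tilde N$ equals $-2\sum_{j\le k}\sigma_j^2|\xi_j|^2\operatorname{Re}z_j$ up to terms of $L^2$-norm at most $C\delta^2V$. The sum obeys the same bound, because the samples are independent and $\mathbb E|\sum_jx_jz_j|^2\le\|\varphi\|_\infty\sum_j|x_j|^2\Lambda_j/m$.

For a weighted sum of OSE's, now write $h_j=\sum_{l\ge j}w_l$. This sequence is non-increasing, and $f_j=0$ for $j\ne k$. Hence, for every $L>k$,
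$$\ell\ge\Psi(h_k)+h_{L+1}^2(S_L-S_k),\tag{C.12}$$
where
$$\Psi(h)=\sum_{j\le k}|hy_j-f_j|^2=(1-h)|f_k|^2+hN-h(1-h)S_k.$$
For a statistic $h$ with values in $[0,1]$, define
$$\mathcal R(\theta)=\mathbb E\{(1-h)|f_k|^2+hN\}-|f_k|^2\wedge V.$$
For a selection rule we take $h=h_k\in\{0,1\}$ and obtain $\mathbb E\ell-R^*\ge\mathcal R(\theta)$.

*Step 2: Bayesian weights.* Put $T=1/(2\eta n)$. Then $w_l$ is proportional to $\exp(S_l/T)$ times a function of the noise sample. Let
$$L=\lceil k\delta^{-1/(2a)}\rceil\le n,\qquad h=\sum_{k\le l\le L}w_l\Big/\sum_{0\le l\le L}w_l.$$
We first show
$$\mathbb E\ell\ge\mathbb E\Psi(h)-o(\delta V).\tag{C.13}$$
We have $0\le h_k-h\le h_{L+1}$. On $[0,1]$, $|\Psi'|\le B:=3S_k+|f_k|^2$. As $S_k\le2N+2|f_k|^2$, (C.11) gives $\|B\|_2\le CV$. By (C.12),
$$\ell\ge\Psi(h)-\min\{B,\ B^2/(S_L-S_k)\}.$$

Let $V'=V_L-V\asymp V\delta^{-1-1/(2a)}$. By Lemma A.1 and Chebyshev's inequality, $\sum_{k<j\le L}\sigma_j^2|\xi_j|^2\ge3V'/4$ outside an event of probability at most $C/L$. For $j\le L$ we have $\nu_j\le C\delta$, so $\mathbb P(|r_j|<1/2)\le C\delta^4$. By Markov's inequality, the indices with $|r_j|<1/2$ contribute at most $V'/4$ to that sum, outside an event of probability at most $C\delta^4$.

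Off both events, $S_L-S_k\ge V'/8$. The minimum above therefore has mean at most
$$CV^2/V'+CV(L^{-1/2}+\delta^2)=o(\delta V),$$
which proves (C.13).

Next we realise all values of $\theta$ on one probability space. Keep the noise sample fixed, and define $Y_i(\theta)$ from iid uniform variables $U_i$ by
$$Y_i+\frac{\theta\sin(2\pi kY_i)}{\pi k}=U_i.$$
Then $|\partial_\theta Y_i|\le1/k$. So $\partial_\theta\hat g_j$ is a mean of iid variables bounded by $2\pi j/k$, and its expectation is $\mathbf 1\{j=k\}$. We have
$$\partial_\theta|y_j|^2=2\Lambda_j|r_j|^2\operatorname{Re}\big(\overline{\hat g_j}\,\partial_\theta\hat g_j\big).$$
Put $D=\sum_{j\le L,\,j\ne k}\big|\partial_\theta|y_j|^2\big|$. The Cauchy–Schwarz inequality gives $\mathbb ED\le CV(L/k)^{2a+2}\le CV\delta^{-2}$. Since $\delta^{-3}\sqrt{k/n}\le k^2/\sqrt n\to0$, we obtain the first of the bounds
$$\sqrt{k/n}\ \mathbb ED=o(\delta V),\qquad\big\|\partial_\theta|y_k|^2-2\Lambda_k\theta\big\|_2\le C\delta\Lambda_k\sqrt{k/n}.\tag{C.14}$$
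The second follows from Lemma A.2(1), because $\hat g_k-\theta$ and $\partial_\theta\hat g_k-1$ have $L^4$-norms $O(n^{-1/2})$.

The derivative $T\partial_\theta\log\{h/(1-h)\}$ is a weighted average of the quantities $\partial_\theta(S_l-S_{l'})$ with $l'<k\le l\le L$. Therefore
$$\big|T\partial_\theta h-h(1-h)\,\partial_\theta|y_k|^2\big|\le D.\tag{C.15}$$

Suppose now that $T=o(V/k)$. This holds if $\eta\ge1$, since $V/k\asymp k^{2a}/n$. Let $I$ be an interval of admissible values, of length $\asymp n^{-1/2}$, on which $\theta\asymp\sqrt{k/n}$. Let $H$ be the average of $\mathbb E\,h(1-h)$ over $I$.

We integrate (C.15) over $I$ and use $\int_I\partial_\theta h\le1$. With (C.14), the Cauchy–Schwarz inequality and $\Lambda_k\theta\asymp V\sqrt{n/k}$, this gives
$$cH-C\delta\sqrt H\le CT\sqrt k/V+o(\delta)=o(\delta).$$
Hence $H=o(\delta)$. By (C.11) and $S_k\le2N+32V$, the average of $\mathbb E\,h(1-h)S_k$ over $I$ is at most $CV(H+\delta\sqrt H)=o(\delta V)$. Together with (C.13), we get
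$$\frac1{|I|}\int_I(\mathbb E\ell-R^*)\,d\theta\ge\frac1{|I|}\int_I\mathcal R(\theta)\,d\theta-o(\delta V).\tag{C.16}$$
By Step 1, (C.16) also holds for selection rules.

*Step 3: assertion (1) when $K\nu$ is bounded.* Take any $\varphi\in\mathcal E_d$, and let $k$ maximise $\Lambda_j$ over $j\le c_4K$. Then $k\asymp K$ and $\delta\asymp k^{-1/2}$. Put
$$\tau=\sigma_k\sqrt{2V}\asymp\delta V,\qquad\theta(x)=\sqrt{V/\Lambda_k}+x/\sqrt{2n},\qquad N^\circ=(N-V)/\tau.$$
At $\theta(x)$ we have $|f_k|^2-V=\tau(x+o(1))$.

We need the tails of $N^\circ$. Theorem 1.1 of Zhai (2018) concerns the normalised sum of $n$ iid centred vectors in $\mathbb R^{s}$ of norm at most $\beta$. It bounds the quadratic Wasserstein distance to the centred Gaussian law with the same covariance by $5\sqrt s\,\beta(1+\log n)/\sqrt n$.

For $(\xi_j)_{j\le k}$, viewed in $\mathbb R^{2k}$, this bound is $O(k\log n/\sqrt n)=o(1)$. The covariance differs from half the identity by $O(\theta)$ in operator norm, and $\theta\sqrt k\to0$. So there is a coupling with independent standard complex Gaussians $\xi_j^*$ such that $\mathbb E\sum_{j\le k}|\xi_j-\xi_j^*|^2\to0$.

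By the Cauchy–Schwarz inequality and (C.11), $N^\circ$ is within $o(1)$ in $L^1$ of
$$\tau^{-1}\sum_{j\le k}\sigma_j^2(|\xi_j^*|^2-1).$$
By the choice of $k$, this centred variable has variance at most $1/2$. By Lindeberg's theorem its subsequential limits are Gaussian. Consequently,
$$\mathbb EN^\circ\to0,\qquad\limsup\mathbb E(|N^\circ|-y)_+\le e^{-y^2}/y\quad(y>0).$$

Fix $x>0$, and let $\mathbb E_\pm$ refer to $\theta(\pm x)$. The log-likelihood ratio of these two laws is asymptotically normal, with means $\pm2x^2$ and variance $4x^2$. Thus
$$\mathbb E_-h+\mathbb E_+(1-h)\ge2\Phi(-x)-o(1),$$
where $\Phi$ is the standard normal distribution function. It follows that
$$\begin{aligned}
\frac{\mathcal R(\theta(-x))+\mathcal R(\theta(x))}\tau&=\mathbb E_-\{h(x+N^\circ)\}+\mathbb E_+\{(1-h)(x-N^\circ)\}+o(1)\\
&\ge\frac{2x}5\Phi(-x)-\frac5{2x}e^{-16x^2/25}-o(1).
\end{aligned}$$
Since $16/25>1/2$, the limit of the right-hand side is bounded away from zero on some interval $[x_0,x_0+1]$. The left-hand side is uniformly bounded below there.

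Apply Fatou's lemma, and use (C.16) on the two corresponding intervals of $\theta$. The maximal regret is then at least a positive multiple of $\tau\asymp\rho K^{-1/2}$. As $K\nu$ is bounded, this is a contradiction.

*Step 4: assertion (1) when $K\nu\to\infty$.* Let $k=\lfloor c_4K\rfloor$. Then $\delta\asymp\sqrt\nu$ and $k^{-1/2}=o(\delta)$. Let $\varphi^\pm$ be the two densities obtained by perturbing only the $k$-th coefficient of $\varphi^0$ as in (C.1). Take
$$I=[\theta_0,\theta_0+n^{-1/2}],\qquad\theta_0^2=V_k^0/\Lambda_k^0.$$
Under $\varphi^\pm$, uniformly on $I$,
$$|f_k|^2-V=\mp(2\gamma+o(1))V_k^0\sqrt{\Lambda_k^0/m},\qquad\mathbb E|N-V|=o(\delta V),$$
where the second statement follows from (C.11).

For given $\theta$, the law of the $Y$-sample is the same under both densities. The laws of the noise sample have bounded $\chi^2$-divergence. Hence $\mathbb E_{\varphi^+}h+\mathbb E_{\varphi^-}(1-h)\ge c$, and the two values of $\mathcal R(\theta)$ add up to at least $c\delta V_k^0$. By (C.16), the maximal regret is at least $c\rho\sqrt\nu$. This contradiction completes the proof of assertion (1).

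*Step 5: assertion (2).* For $m\ge n$ we have $K\nu\to0$. If $T=o(\rho/K)$ along a subsequence, Steps 2 and 3 give a contradiction. So we may assume $T\ge c_5\rho/K$ for some $c_5>0$.

Fix any $\varphi\in\mathcal E_d$. Let $k$ be the largest integer with $V_k\le c_6\rho/K$, where $c_6$ is small compared with $c_5$. Then $k\to\infty$, $k=o(K)$ and $V\sim c_6\rho/K$. Let $\theta_1=4\sqrt{V/\Lambda_k}$.

The bounds (C.13)–(C.15) hold for every $T$. Integrating (C.15) over $[0,\theta_1]$ and using (C.14) gives
$$|\mathbb E_{\theta_1}h-\mathbb E_0h|\le CV/T\le1/4.$$
Thus $\mathbb E_0h\ge1/4$ or $\mathbb E_{\theta_1}h\le1/2$.

In the first case take $\theta=0$. Then $R^*=0$ and $\Psi(h)=h^2N$. By (C.11) and (C.13), $\mathbb E\ell-R^*\ge V/16-o(V)$.

In the second case take $\theta=\theta_1$. Then $R^*\le V$ and
$$\Psi(h)\ge|hy_k-f_k|^2\ge8V(1-h)^2-|y_k-f_k|^2.$$
Since $\mathbb E|y_k-f_k|^2=o(V)$, we get $\mathbb E\ell-R^*\ge V-o(V)$.

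In both cases the maximal regret is at least a positive multiple of $\rho/K$, a contradiction. ∎
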